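# No prescribed pricing schedule makes the partitioning network simplex algorithm polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract.** When all its labels are kept sharp, the Partitioning Shortest Path (PSP) algorithm is a primal simplex method, and it is polynomial whatever rule selects from its list NOW. We show that the opposite holds for the transshipment problem. In each round, NOW receives the eligible arcs of a prescribed set. They are selected in any order, and each enters the basis if it is still eligible. The sets may depend on the graph and the demands, but not on the arc lengths or the starting tree. For every sequence of sets there is an instance on a complete digraph for which every selection rule needs $2^{\Omega(|N|^{1/12})}$ rounds. Thus the network simplex method has no polynomial counterpart of the fixed Bellman–Ford sequence of arcs. If every round prices all the arcs, we obtain $2^{\Omega(\sqrt{|A|})}$ rounds on sparse networks. All pivots are nondegenerate.

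network simplex * partitioning shortest path algorithm * sharp labels * lower bounds

## 1. Introduction

A shortest path tree can be found without ever deciding which arc to examine next: it suffices to go through all the arcs $|N|-1$ times. The PSP algorithm of Glover, Klingman and Phillips [10] organizes this work in rounds and leaves the order within a round free. Variants whose labels are sharp in the sense of Shier and Witzgall [14], that is, equal to the lengths of the current tree paths, were given in [11], [3] and [9]. Desrochers [3] points out that keeping all labels sharp amounts to running the primal simplex method.

We ask whether some pricing schedule of this kind makes the simplex method polynomial on general network flow problems. We prove that none does. The schedule may be periodic or not, it may be random, and it may favour some arcs for as long as it likes. The order within a round may be chosen with full knowledge of the instance.

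Earlier lower bounds mostly concern single rules. Zadeh [15] treated Dantzig's rule on networks; see also [5]. For linear programs arising from Markov decision processes, Avis and Friedmann [1] treated the cyclic rule of Cunningham [2], and Friedmann, Hansen and Zwick [8] treated the random choice of an entering variable. Disser et al. [4] cover classes of deterministic ranking-based rules with little or no memory, also outside network flows. Prescribed sequences for shortest paths were studied by Eppstein [6]; there, only the polynomial is in question. Orlin [13] gave a polynomial network simplex rule, so a lower bound must restrict the pricing in some way.

Our construction borrows the crossing levels with doubling lengths from [15]. Gadgets that are built slowly and undone quickly, and parallel copies that make an arc fast, come from [7] and [8]. The main new ingredient is a family of gadgets whose delays keep their order under an arbitrary schedule (Section 6).

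## 2. Notations and background

Let $G=(N,A)$ be a directed network with a root $r$, arc lengths $l(u,v)$, and a demand $b(v)$ at each node $v\ne r$. A negative demand is a supply, and $r$ takes up the balance. The transshipment problem asks for a nonnegative flow of least total length that meets the demands.

A spanning tree determines a flow. It also determines labels, by $d(r)=0$ and $d(v)=d(u)+l(u,v)$ for every tree arc $(u,v)$. The *gain* of an arc is
$$g(u,v)=d(v)-d(u)-l(u,v),$$
and the arc is *eligible* if its gain is positive.

Call a tree *positive* if all its arcs carry positive flow. A positive tree with an eligible arc is not optimal. If $T$ and $T+e-f$ are both positive trees, then a pivot on $e$ in $T$ is nondegenerate and $f$ is the only possible leaving arc. We identify all pivots in this way.

A *schedule* is a sequence $S_1,S_2,\dots$ of subsets of $A$. The following algorithm is the PSP scheme with arcs in NOW and with pivots in place of label corrections.

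**The partitioning network simplex algorithm**

*Step 0. Initialization.* Take a feasible tree. Set NOW $=\emptyset$ and $\rho=0$.

*Step 1. Selection.* If NOW is empty, go to Step 3. Otherwise remove any arc from NOW.

*Step 2. Pivot.* If this arc is eligible, pivot on it. Go to Step 1.

*Step 3. Refill.* Increase $\rho$ by one, let NOW be the set of eligible arcs of $S_\rho$, and go to Step 1.

A *round* is a refill together with the selections that follow it. A *stretch* is a sequence of consecutive rounds. A *run* is any execution, whatever choices are made in Step 1. We count rounds until the tree is optimal.

Taking $S_\rho=A$ gives the NOW/NEXT partition. Taking single arcs gives every prescribed pricing order, including cyclic, reshuffled and uniformly random ones.

Suppose first that all demands are positive, which is the shortest path case. Feasible trees are then directed away from $r$. An eligible arc $(u,v)$ with $v$ on the tree path to $u$ closes a negative cycle, as detected in [3]. Let Step 2 skip such arcs. The classical argument [2,10] survives this change.

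**Proposition 1.** *Let all demands be positive. After $|N|-1$ stretches, the sets of each of which cover $A$, every eligible arc closes a negative cycle with the tree. If there is no negative cycle, the tree is optimal.*

**Proof.** Labels never increase, and the tree path to a node changes only when its label decreases. Continue the run with $S_\rho=A$ until it settles on a tree $T^*$. We claim that nodes of depth at most $j$ in $T^*$ have their final labels, and hence their final paths, after $j$ stretches. Let $v$ have depth $j$ and parent $u$ in $T^*$. During stretch $j$ the path to $u$ is final, so it avoids $v$ and $(u,v)$ is not skipped. Hence $d(v)\le d(u)+l(u,v)$ by the end of the stretch. ∎

With supplies as well as demands, we prove the following.

**Theorem 2.** *For every sufficiently large $k$ there are a complete digraph with $O(k^{12})$ nodes, demands, and a probability distribution on pairs (arc lengths, feasible starting tree) with this property. For each schedule, with probability at least $1-2^{-k}$, no run with fewer than $2^k$ rounds reaches an optimal tree.*

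**Theorem 3.** *For every $k\ge3$ there is an instance with $O(k^2)$ nodes and arcs, and a feasible starting tree, on which every run with $S_\rho=A$ for all $\rho$ needs at least $2^k$ rounds.*

In both theorems the data are integers of $O(k)$ bits, there is no negative cycle, and every pivot is nondegenerate.

By averaging, Theorem 2 also holds for random schedules. By a union bound, one instance defeats any given family of fewer than $2^k$ schedules. If the sets of every $|N|^{O(1)}$ consecutive rounds cover $A$, the theorem also gives $2^{\Omega(k)}$ pivots.

## 3. A counting network

The *core* network has levels $j=1,\dots,k$. Level $j$ has a node $x_j$ with demand $12k\cdot3^j$ and a node $y_j$ with the opposite demand. Put $x_{k+1}=y_{k+1}=r$. Each of $x_j,y_j$ owns two *links*:

| owner | link | length | offer |
|---|---|---|---|
| $x_j$ | $x_{j+1}\to x_j$ | $2^j$ | $p_j$ |
| $x_j$ | $y_{j+1}\to x_j$ | $-2^j$ | $q_j$ |
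| $y_j$ | $y_j\to x_{j+1}$ | $-2^j$ | $p_j$ |
| $y_j$ | $y_j\to y_{j+1}$ | $2^j$ | $q_j$ |

Here $p_j=d(x_{j+1})+2^j$ and $q_j=d(y_{j+1})-2^j$. The offer is the label that the owner has when it hangs from the link.

At level 1 a link is a single arc. At higher levels it consists of a *first arc* into a private node $h$ and a *second arc* out of $h$. The arc touching the owner has length 0, and the other carries the length of the link. Such a link also has a private node $w$, with arcs $(w,h)$ and $(w,x_1)$ of length 0. We set $b(h)=1$ and $b(w)=-2$. The core is acyclic.

For a link of $x_j$, the *tail value* is its offer and the *head value* is $d(x_j)$. For a link of $y_j$, the tail value is $d(y_j)$ and the head value is its offer. The link is *improving* if its head value exceeds its tail value. In both cases,
$$g(\text{first arc})=d(h)-\text{tail value},\qquad g(\text{second arc})=\text{head value}-d(h).\tag{1}$$

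In a *standard tree*, each owner has one *active* link and one *spare* link. The active link is in the tree, together with one arc of its node $w$ if $j\ge2$. A spare link of level 1 is out of the tree. A spare link of a higher level is in one of three states:

| state | tree arcs (flow) | $d(h)$ |
|---|---|---|
| idle | $(w,h)$ (1), $(w,x_1)$ (1) | $d(x_1)$ |
| first-only | first arc (1), $(w,x_1)$ (2) | tail value |
| second-only | second arc (1), $(w,h)$ (2) | head value |

**Lemma 4.** *Standard trees are positive, and a pivot in a standard tree gives a standard tree.*

**Proof.** Consider the subtree below an arc on the path of an active link of level $j$. It contains the owner, and no other $x_i$ or $y_i$ with $i\ge j$. The absolute demands of its other nodes total less than $12k(3^j-3)+12k$. The owner therefore determines the direction of the flow, which is positive. The arc of $w$ on an active link carries 2, and the remaining flows are in the table.

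Every nontree arc has one of the following exchanges.

- On an idle link, the first arc replaces $(w,h)$, or the second arc replaces $(w,x_1)$. The reverse exchanges return a spare link to the idle state.
- On an active link, one arc of $w$ replaces the other.
- If the entering arc completes a spare link, that link becomes active. The owner's other link loses its second arc if its $(w,x_1)$ is in the tree, and its first arc otherwise. At level 1 it simply leaves.

Each exchange gives a standard tree. ∎

We call the last kind of pivot a *switch* of the owner. By (1), it can occur only on an improving link. Only switches change the labels of the nodes $x_j$ and $y_j$.

Write $\mathrm{lo}_j=\min(p_j,q_j)$ and $\mathrm{hi}_j=\max(p_j,q_j)$.

- Level $j$ is *sorted* if $d(x_j)=\mathrm{lo}_j$ and $d(y_j)=\mathrm{hi}_j$. Its spare links then have tail value $\mathrm{hi}_j$ and head value $\mathrm{lo}_j$.
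- Level $j$ is *crossed* if $d(x_j)=\mathrm{hi}_j$ and $d(y_j)=\mathrm{lo}_j$. Its spare links then have tail value $\mathrm{lo}_j$ and head value $\mathrm{hi}_j$.

A level has an improving link exactly when it is not sorted.

**Lemma 5.** *In a standard tree the following hold.*

*(a) $|p_j-q_j|\ge2^{j+1}$, and $p_j>q_j$ if and only if $d(x_{j+1})\ge d(y_{j+1})$.*

*(b) Let $j\ge2$. If level $j$ is sorted, then $\mathrm{lo}_j<d(x_1)<\mathrm{hi}_j$. If it is crossed, then $d(x_1)>\mathrm{hi}_j$ when $x_1$ descends from $x_j$, and $d(x_1)<\mathrm{lo}_j$ when $x_1$ descends from $y_j$.*

*(c) Let level $m$ be crossed and all lower levels sorted. A switch of $x_m$ leaves the lower levels sorted. A subsequent switch of $y_m$ makes level $m$ sorted and all lower levels crossed.*

**Proof.** Both labels of level $j+1$ have the form $\sum_{i>j}\pm2^i$, so their difference is a multiple of $2^{j+2}$. Adding $2^{j+1}$ to $d(x_{j+1})-d(y_{j+1})$ gives $p_j-q_j$. This proves (a).

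We have $\sum_{i=1}^{j-2}2^i<2^{j-1}$. Hence $0<d(x_1)-d(x_j)<2^j$ if $x_1$ descends from $x_j$, and $0<d(y_j)-d(x_1)<2^j$ if it descends from $y_j$. With (a), this gives (b).

In (c), the first switch takes $d(x_m)-d(y_m)$ from positive to zero, and the second makes it negative. By (a), the first preserves the order of $p_{m-1}$ and $q_{m-1}$, and the second reverses it. The same then holds at each lower level in turn. ∎

If the lowest crossed level is always treated first, the core counts down in binary. We enforce this order with delays.

## 4. Delay arcs

The links of level 1 and all first and second arcs are called *delay arcs*. Each has a *delay* $D$:

| delay arc | $D$ |
|---|---|
| link of $x_1$ | 2 |
| link of $y_1$, or any first arc | 5 |
| second arc on a link of $x_j$ | $20j$ |
| second arc on a link of $y_j$ | $20j+10$ |

Fix integers $U\ge3$ and $L\ge1$. We replace each delay arc $(u,v)$ by a gadget of height $H=UD$. Its nodes are the pairs $(i,c)$, in rows $1\le i\le H-1$ and columns $1\le c\le L$. Each has demand $\varepsilon=1/(\nu+1)$, where $\nu$ is the number of nodes in all gadgets together. The gadget has three kinds of arcs.

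- *Row arcs* go from $(i,c-1)$ to $(i,c)$ and have length 0.
- *Return arcs* go from $v$ to $(i,c)$ and have length $\beta(i,c)=((H-1-i)L+c)\varepsilon$. These lengths lie in $(0,1)$ and increase along each row. Those of a row exceed those of all later rows.
- *Slow arcs* go from $u$ to row 1, from a row to the next, or from row $H-1$ to $v$. Those leaving $u$ have length $l(u,v)$, and the others have length 0. They are specified later, and will always provide a path from $u$ to $v$.

Row arcs, return arcs and arcs leaving the nodes $w$ are called *fast*. A fast arc may have several parallel copies. Every directed cycle lies within a gadget and has positive length.

A standard tree of the expanded network consists of a standard core tree and one incoming arc for each gadget node. Following incoming arcs backwards from a gadget node leads to $u$ or to $v$. In the first case the node is *reached*. Each delay arc of the core tree is represented by one slow arc from a reached node to $v$.

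These trees are positive, because core flows are positive integers and the gadget demands total less than 1. Core labels are unchanged. A reached node has label $d(v)-g(u,v)$, where $g(u,v)$ is the integer gain in the core. An unreached node has label $d(v)+\beta$, for the length $\beta$ of a return arc into its own row or an earlier one.

It follows that a slow arc into $v$ is eligible exactly when its tail is reached and $g(u,v)>0$. Pivoting on it performs the core pivot on $(u,v)$, and we say that the delay arc *fires*.

A pivot on an arc into a gadget node replaces the incoming arc of that node. This cannot break a tree path from $u$ to $v$ through the gadget: when there is one, $g(u,v)=0$ and no arc into a reached node is eligible. So Lemma 4 holds in the expanded network too.

We measure time in *moves*. A move is a refill, or a selection together with its pivot, if any. Time $t$ is the instant after move $t$. The interval $(s,t]$ consists of moves $s+1,\dots,t$, and a property holds *during* it if it holds just before each of these moves.

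A *sweep* is a stretch whose sets contain a copy of every fast arc. A fast arc that remains eligible until it enters must enter by the end of any sweep.

A delay arc is *at rest* if it is out of the core tree and each row hangs from its first return arc along its row arcs. It is *fresh* if, in addition, none of its slow arcs is in NOW.

**Lemma 6.** *(a) If $g(u,v)<0$ during an interval containing two disjoint sweeps, then $(u,v)$ is fresh at the end of the interval.*

*(b) Let $(u,v)$ be at rest at time $s$, with $g(u,v)>0$ during $(s,t]$. During this interval, the eligible arcs of the gadget are exactly the slow arcs from $u$ or a reached node to $v$ or an unreached node. A pivot on such an arc either fires $(u,v)$, or makes its head and the remainder of that row reached.*

**Proof.** (a) Reached nodes have labels at least $d(v)+1$, so no unreached node becomes reached. The labels of unreached nodes, measured relative to $d(v)$, can only decrease. The return arc into $(i,c)$ is eligible as long as the label of $(i,c)$ exceeds $d(v)+\beta(i,c)$. From the end of the first sweep on, every label therefore obeys this bound, and no slow arc is in the tree.

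A node with $c\ge2$ that hangs from its return arc now has an eligible row arc. Once the row arc has entered, the return arc stays ineligible. The gadget is thus at rest after the second sweep, at which time NOW is empty. None of its arcs is eligible again while $g(u,v)<0$.

(b) By induction, the unreached nodes of row $i$ form an initial segment, joined by row arcs, with label $d(v)+\beta(i,1)$. Reached nodes share a label that is at most $d(v)-1$. Comparing these labels gives the stated eligible arcs, and pivoting on them preserves the description. ∎

The starting tree $T_0$ is a standard tree with all levels crossed, all spare links above level 1 idle, and all delay arcs of spare links at rest. It is obtained by choosing the active links from level $k$ downwards.

## 5. Runs with a clock

A *clock* for a run is a function $\mu(s,t)\ge0$ on its intervals with three properties.

**(C1)** It is monotone under inclusion, and $\mu(s,t')\le\mu(s,t)+\mu(t,t')+1$ for $s\le t\le t'$.

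**(C2)** If $\mu(s,t)\ge1$, then $(s,t]$ contains three disjoint sweeps.

**(C3)** Let an arc of delay $D$ be fresh at time $s$ and have positive gain during $(s,t]$. Then $\mu(s,t)\le D+1$. If the arc fires at move $t$, then also $\mu(s,t)\ge D-1$.

A clock is not required to advance, and no arc is required ever to fire.

**Lemma 7.** *Let $k\ge3$. A run from $T_0$ that has a clock and fewer than $2^k$ rounds does not reach an optimal tree.*

**Proof.** Call a time *good* if three conditions hold:

- every level is sorted or crossed;
- level 1 is crossed and its spare links are fresh;
- at every other crossed level, both spare links are idle and have fresh first arcs.

Time 0 is good. Let $s$ be good, and suppose that $m\ge2$ is the lowest crossed level above level 1.

An *event* is the firing of a delay arc on an improving link. Every switch is an event. We determine the next six events $t_1,\dots,t_6$, as far as the run lasts. In these six steps, "first arcs" and "second arcs" mean those of improving links.

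*Event 1.* When all levels are sorted or crossed, Lemma 5(a) shows that the node with the higher label at each level below $k$ hangs from the node with the higher label at the next level. Thus $x_1$ descends from $x_j$ at each crossed level $j\ge2$, and $d(x_1)>\mathrm{hi}_j$. By (1), first arcs have positive gain and second arcs have negative gain.

Applying (C3) to the spare link of $x_1$ gives $\mu(s,t_1)\le3$. An arc of delay 5 would need $\mu(s,t_1)\ge4$ to fire. So the event is the switch of $x_1$, and $\mu(s,t_1)\ge1$. By (C2) and Lemma 6(a), all second arcs are fresh at $t_1$.

*Event 2.* Now $x_1$ descends from $y_j$ at each crossed level $j\ge2$, so $d(x_1)<\mathrm{lo}_j$. First arcs have negative gain and second arcs have positive gain. The spare link of $y_1$ gives $\mu(t_1,t_2)\le\mu(s,t_2)\le6$, which is too little for any second arc. So $y_1$ switches and level 1 is sorted.

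*Event 3.* The second arc of $x_m$ gives $\mu(t_1,t_3)\le20m+1$. Every other second arc has delay at least $20m+10$. So the second arc of $x_m$ fires. Since $\mu(t_1,t_3)\ge1$, all first arcs are fresh at $t_3$.

The link is now second-only, with $d(h)=\mathrm{hi}_m$, so its first arc has positive gain. It cannot return to the idle state, because $(w,x_1)$ has gain $d(x_1)-\mathrm{hi}_m<0$.

*Event 4.* That first arc gives $\mu(t_3,t_4)\le6$, and (C1) gives $\mu(t_1,t_4)\le20m+8$. Any other second arc needs at least $20m+9$. So $x_m$ switches, and $\mu(t_3,t_4)\ge4$.

The lower levels remain sorted by Lemma 5(c). The label of $x_1$ is unchanged, because $x_1$ descends from $y_m$. Hence the gains on the remaining improving links are unchanged.

*Events 5 and 6.* The second arc of $y_m$ gives $\mu(t_1,t_5)\le20m+11$, whereas a second arc of a higher level needs at least $20m+19$. So the second arc of $y_m$ fires. As before, its first arc is fresh and $\mu(t_1,t_6)\le20m+18$. So the sixth event is the switch of $y_m$.

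At $t_6$, level $m$ is sorted, all lower levels are crossed, and the higher levels are as at time $s$. We check that $t_6$ is good.

- At a higher crossed level, the spare links have stayed idle, and their first arcs had negative gain during $(t_1,t_6]$. These arcs are therefore fresh.
- The spare links of level 1 had negative gain during $(t_2,t_6]$, which contains $(t_3,t_4]$. They are fresh too.
- A level $j$ with $2\le j<m$ was sorted during $(s,t_6]$, so $\mathrm{lo}_j<d(x_1)<\mathrm{hi}_j$ throughout. If a spare link is first-only, $(w,h)$ has gain $\mathrm{hi}_j-d(x_1)>0$. If it is second-only, $(w,x_1)$ has gain $d(x_1)-\mathrm{lo}_j>0$. The link is thus idle after one sweep. Both its delay arcs then have negative gain, and two more sweeps make them fresh.

Read levels $2,\dots,k$ as a binary number, with crossed as 1 and level 2 as the least significant digit. Passing from $s$ to $t_6$ subtracts one and takes at least three rounds. Until the number reaches zero there is an improving link, hence a path of positive total gain, hence an eligible arc. Finally, $3(2^{k-1}-1)\ge2^k$. ∎

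**Proof of Theorem 3.** Take $U=3$ and $L=1$, and let the $H=3D$ slow arcs of each gadget form a path from $u$ to $v$. The network has $O(k^2)$ nodes and arcs.

Let $\mu(s,t)$ be one third of the number of complete rounds in $(s,t]$. Then (C1) is clear, and (C2) holds because every round is a sweep.

Assume the hypothesis of (C3). By freshness, no slow arc of the gadget enters in the remainder of the round in progress at time $s$. By Lemma 6(b), exactly one enters in each later complete round. So $(s,t]$ contains at most $H$ complete rounds, and at least $H-1$ if the arc fires at $t$. This gives (C3), and Lemma 7 applies. Multiplying lengths and demands by $1/\varepsilon$ makes them integers. ∎

## 6. A clock for every schedule

A path is not a reliable delay under an arbitrary schedule, since one neglected arc blocks it. We use wide gadgets instead and give the arcs random numbers. Take
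$$U=1000k^2,\qquad L=30kU,$$
so that $H\le L$ in every gadget.

The slow arc $e(i,c)$ goes from $(i-1,c-1)$ to $(i,c)$, where row 0 stands for $u$ and row $H$ for $v$. It is present for $i=1$ and $1\le c\le L$, and for $2\le i\le H$ and $2\le c\le L$.

Give each fast arc $4320k^2$ copies. There are then $O(k^9)$ arcs. Add further copies of one fast arc until the total number $M$ of arcs is at least $L^4$, so that $M=O(k^{12})$. Number the arcs by a uniformly random bijection with $\{1,\dots,M\}$.

For now, a schedule is a fixed sequence of sets of numbers. To define the clock, let $X(i,c)$, for integers $i$ and $1\le c\le L$, be independent and uniform on $\{1,\dots,M\}$. For a stretch $R$, a *chain* of size $z$ consists of columns $c_1<\dots<c_z$ and rounds $\rho_1<\dots<\rho_z$ of $R$ such that
$$X(i,c_i)\in S_{\rho_i}\qquad(1\le i\le z).$$
Let $Z(R)$ be the largest size of a chain, and put $\zeta(R)=\mathbb E\,Z(R)$. The function $\zeta$ depends only on the schedule, and it is monotone under inclusion.

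**Lemma 8.** *(a) $\Pr(|Z(R)-\zeta(R)|\ge U/2)\le2e^{-4k}$.*

*(b) If $R$ consists of $R_1$, then at most one round, then $R_2$, we have $\zeta(R)\le\zeta(R_1)+\zeta(R_2)+1$.*

*(c) If the sets of $R$ together contain at most $pM$ numbers, then $\zeta(R)\le6Lp+1$.*

**Proof.** (a) Number the rounds of $R$ from 1. Let $\tau_c(i)$ be the earliest last round of a chain of size $i$ in the first $c$ columns. Put $\tau_c(i)=\infty$ if there is none, and $\tau_c(i)=0$ for $i\le0$. Then $Z=\max\{i:\tau_L(i)<\infty\}$, and
$$\tau_c(i)=\min\Bigl(\tau_{c-1}(i),\ \min\{\rho>\tau_{c-1}(i-1):X(i,c)\in S_\rho\}\Bigr).\tag{2}$$
Each profile $\tau_c$ is nondecreasing in $i$. Hence
$$\tau_{c-1}(i-1)\le\tau_c(i)\le\tau_{c-1}(i).\tag{3}$$

Let $F_c(\tau)$ be the expected value of $Z$ when (2) is continued from the profile $\tau$ after column $c$. Lowering a profile cannot lower $F_c$. The rows of $X$ are independent and identically distributed, so replacing $\tau(i)$ by $\tau(i-1)$ for all $i$ increases $F_c$ by exactly one. By (3),
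$$F_c(\tau_{c-1})\le F_c(\tau_c)\le F_c(\tau_{c-1})+1.$$

Given the first $c-1$ columns, $F_c(\tau_c)$ thus lies in a fixed interval of length one. The martingale $F_c(\tau_c)$ therefore has increments of absolute value at most one. Azuma's inequality [12] bounds the probability by $2\exp(-U^2/(8L))\le2e^{-4k}$.

(b) The event $Z(R_1)=z$ depends only on rows $1,\dots,z+1$. On this event, entry $z+1$ of any chain for $R$ lies after $R_1$, so all later entries lie in $R_2$. They form a chain for $R_2$ in rows $z+2,z+3,\dots$, which are independent of the event. Take expectations.

(c) We have $\Pr(Z\ge z)\le\binom Lz p^z\le(eLp/z)^z$, which is at most $2^{-z}$ for $z>6Lp$. Sum over $z$. ∎

**Lemma 9.** *Let $k$ be sufficiently large and fix a schedule. With probability at least $1-2^{-k}$ over the numbering, every run from $T_0$ with fewer than $2^k$ rounds has a clock.*

**Proof.** Define $\mu(s,t)=\zeta(R)/U$, where $R$ is the stretch of complete rounds in $(s,t]$. Lemma 8(b) gives (C1).

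For (C2), put $p=U/(36L)=1/(1080k)$. Call a stretch *wide* if its sets contain at least $pM$ numbers. A given wide stretch misses all copies of a given fast arc with probability at most $(1-p)^{4320k^2}\le e^{-4k}$. Exclude these events, so that every wide stretch is a sweep.

Suppose that $R$ does not contain three disjoint wide stretches. Cut off shortest wide initial stretches greedily. This divides $R$ into at most three stretches that are not wide, separated by at most two single rounds. By Lemma 8(b) and (c),
$$\zeta(R)\le3(6Lp+1)+2=U/2+5<U.$$
This proves (C2).

For (C3), fix a gadget and form chains with the number of $e(i,c)$ in place of $X(i,c)$. Chains of size at most $H$ use only arcs that are present. Assume the hypothesis of (C3). By freshness, no slow arc enters in the remainder of the round in progress at $s$.

In a later round $\rho$, Lemma 6(b) shows that NOW receives the slow arcs of $S_\rho$ that lead from $u$ or a reached node to $v$ or an unreached node. Unless the gadget fires, all their heads and the remainders of their rows are reached at the end of the round, whatever the order of selection. No other node becomes reached. Until the gadget fires, node $(i,c)$ is therefore first reached in the round $\tau_c(i)$ given by (2), and firing occurs in round $\tau_L(H)$.

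Let $R^-$ be $R$ without its last round. The gadget has not fired before move $t$, so $R^-$ has no chain of size $H$. If it fires at $t$, then $R$ has a chain of size $H-1$. Since $H=UD$, property (C3) holds once we exclude the following events:

- $\zeta(R)>H+U$, and $R^-$ has no chain of size $H$;
- $\zeta(R)<H-U$, and $R$ has a chain of size $H-1$.

For independent numbers, either event implies $|Z(R)-\zeta(R)|\ge U/2$, because $Z(R)\le Z(R^-)+1$. Each event involves at most $L^2$ arcs. The actual numbers of these arcs are distributed as independent numbers conditioned to be distinct. This condition has probability at least $1-L^4/(2M)\ge1/2$. By Lemma 8(a), each event thus has probability at most $4e^{-4k}$.

There are at most $4^k$ stretches to consider, and $O(k^7)$ gadgets and fast arcs, not counting copies. The excluded events have total probability $O(k^7)(4/e^4)^k$, which is below $2^{-k}$ for large $k$. None of them depends on the selection rule. ∎

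**Proof of Theorem 2.** It remains to hide the numbering in the lengths of a fixed graph. Add two nodes $a',a''$ for each number $a$, with demands $1$ and $-1$ respectively. Replace the arc $(u,v)$ numbered $a$ by the path $u,a',a'',v$, with lengths $0$, $l(u,v)$ and $0$. Decrease $b(u)$ by one and increase $b(v)$ by one.

The two outer arcs of this path carry one unit more than its middle arc. We put them in the starting tree, and they never leave. The middle arc $(a',a'')$ has the flow and the gain of the arc it replaces.

Complete the digraph with arcs whose length exceeds the sum of all other absolute lengths. These arcs are never eligible and lie on no negative cycle.

The resulting graph has $O(k^{12})$ nodes. Neither the graph nor its demands depend on the numbering. A schedule on it acts only through the arcs $(a',a'')$, and so is a fixed sequence of sets of numbers. Lemmas 9 and 7 now give the theorem. As before, scaling by $1/\varepsilon$ makes the data integers of $O(k)$ bits. ∎

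## 7. Conclusion

With a single source, pricing every arc regularly is enough for a sharp algorithm to finish in polynomially many rounds. With general supplies and demands, no prescribed schedule is enough, even with the best possible selection from NOW.

Two restrictions delimit this result. The starting tree is part of the instance, and Step 2 may not discard an eligible arc. Some restriction of the second kind is necessary, since full pricing with free discarding can imitate every entering rule.

Two questions remain open. Does Theorem 2 hold when the algorithm starts from the usual artificial basis? Does it hold for schedules that observe which pivots occur but have little memory?
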